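# A Short Proof of the Hall–Wand Theorems on $L_1$-Optimal Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Wand found the first-order asymptotics of the mean $L_1$ error of a univariate kernel density estimator, and proved that a plug-in window asymptotically minimizes both the mean and the realized error. We give a short, self-contained proof of these results. The kernel is bounded, compactly supported and of order $p$. The density is bounded, with an integrable $p$th derivative and a finite moment of some order above one. The plug-in rule uses compactly supported pilot kernels with suitable nonrandom windows, and the statement about realized error needs a Hölder continuous kernel. The proof uses no rate of convergence in the central limit theorem and no separate analysis of sparse samples in its lower bound.

*Key words and phrases:* asymptotic optimality, bounded differences, kernel estimator, $L_1$ distance, plug-in rule.

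## 1. Introduction

Mean $L_1$ error does not split into a bias term and a variance term, and this makes it harder to minimize than mean squared error. Devroye and Penrod [9] obtained its exact asymptotics for nonnegative kernels and smooth, compactly supported densities; see also Devroye and Györfi [7, Chap. 5]. Hall and Wand [10] treated kernels of any order and densities with unbounded support, and constructed an asymptotically optimal data-driven window. Holmström and Klemelä [11] studied the multivariate mean error.

The optimality result of [10] rests on three theorems, numbered 2.1, 3.1 and 3.2 both there and here. We prove all three, and the optimality result, under hypotheses no stronger than the original ones. The argument is simpler than the earlier ones known to us in the following respects.

(i) The expansion of the mean error is derived in [7] from a Berry–Esseen-type inequality for absolute moments, and [10] adds a truncation and tail estimates for bias and variance. We need only the ordinary central limit theorem at each point. One weighted second-moment bound justifies integrating over the whole line, and the same device handles the square root of the pilot estimator.

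(ii) To exclude poor windows, [10] uses von Bahr's moment inequality, a second argument for sparse samples, and two lower bounds for bias, one quoted from Stone [14]. We replace these by one inequality, valid for all sample sizes and all windows (Lemma 4.1). Its proof consists of a fourth moment and one value of a Fourier transform.

(iii) Uniqueness and stability of the optimal window come from the fact that the limiting error is a norm on the plane. No derivatives of the limiting error are computed.

(iv) The long proof of pilot consistency in [10], with three applications of Bernstein's inequality, becomes a variance bound and one concentration inequality.

Several ingredients are borrowed. The use of McDiarmid's inequality [12] for $L_1$ errors, on which (iv) depends, is due to Devroye [6] and is now standard [8]. Devroye [4] had earlier compared realized with mean error, also for data-dependent windows. The grid in the proof of Theorem 3.1 and the weight function are taken from [10]. Fourier lower bounds for bias appear in [14, 5], the fourth-moment method is classical (see [2]), and the $L_1$ Taylor expansion of bias is standard [3, Chap. 7; 13].

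Section 2 states the results on mean error and Section 3 those on the adaptive window. Section 4 contains the proofs. We do not revisit the histogram examples or the numerical algorithm of [10].

Throughout, $X_1,X_2,\dots$ are independent with density $f$ on $\mathbb R^d$, $Z$ is standard Normal, $\|g\|=\int|g|$, and $G_h(x)=h^{-d}G(x/h)$. A *kernel* is a bounded, measurable, compactly supported function with integral one; it may take negative values. For a kernel $K$ put
$$
\hat f(x|h)=n^{-1}\sum_{j=1}^nK_h(x-X_j),\qquad \hat J(h)=\|\hat f(\cdot|h)-f\|,\qquad J(h)=E\hat J(h).
$$

## 2. The Mean Error and Its Minimum

Let $d=1$ and let $p\ge1$ be an integer. We use two conditions.

**(K)** The kernel $K$ has order $p$: $\int z^jK(z)\,dz=0$ for $1\le j<p$, and $c_1=(-1)^p\int z^pK(z)\,dz\ne0$.

**(F)** The density $f$ is bounded, $f^{(p-1)}$ is locally absolutely continuous, $f^{(p)}$ is integrable, and $E|X_1|^\alpha<\infty$ for some $\alpha>1$.

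In [10] it is assumed in addition that $f^{(p)}$ is bounded and continuous. Set
$$
c_2=\Big(\int K^2\Big)^{1/2},\qquad b_0=c_1f^{(p)}/p!,\qquad \sigma_0=c_2f^{1/2}.
$$
The function $b_0$ is non-null because a density cannot be a polynomial. The function $\sigma_0$ is integrable by the moment condition and the Cauchy–Schwarz inequality. Define
$$
\Psi(a,s)=E\|ab_0+s\sigma_0Z\|,\qquad \lambda(u)=\Psi(u^{2p},u^{-1})\quad(u>0).\tag{2.1}
$$
This is the function $\lambda$ of [10, (2.11)]. The alternative form [10, (2.3)] results from writing $|y|=2y^+-y$ and using $\int b_0=0$, which follows from (4.6) below.

**Lemma 2.1.** *For any non-null integrable functions $b_0,\sigma_0$, the function $\lambda$ in (2.1) has a unique minimizer $u^*$. If $b_0,\sigma_0$ are replaced by sequences converging to them in $L_1$, the corresponding minimizers converge to $u^*$.*

Write $\delta=n^{-p/(2p+1)}$ and $h(u)=n^{-1/(2p+1)}u^2$.

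**Theorem 2.1** ($d=1$). *Assume* (K) *and* (F). *If $h\to0$ and $nh\to\infty$, then*
$$
J(h)\sim\Psi\{h^p,(nh)^{-1/2}\}.\tag{2.2}
$$
*Moreover, $\delta^{-1}J\{h(u)\}\to\lambda(u)$ uniformly on compact subsets of $(0,\infty)$, and*
$$
\inf_{h>0}J(h)\sim\delta\lambda(u^*).\tag{2.3}
$$

## 3. The Adaptive Window

The first result allows us to pass from mean error to realized error, however the window is chosen.

**Theorem 3.1** ($d\ge1$). *If $K$ is a Hölder continuous kernel and $f$ is bounded, then*
$$
\sup_{h>0}\big|\hat J(h)/J(h)-1\big|\to0\quad\text{almost surely.}
$$

In particular, $\inf\hat J/\inf J\to1$ and $\hat J(\hat h)/J(\hat h)\to1$ almost surely, for every data-driven window $\hat h$. These contain the two assertions of [10, Theorem 3.1].

Now return to $d=1$. For $i=1,2$, let $\hat f_i$ be the estimator with kernel $K_i$ and nonrandom window $h_i$, subject to the following condition.

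**(P)** $K_1$ has a bounded $p$th derivative, $K_2\ge0$, $h_1,h_2\to0$, $nh_1^{2p+1}\to\infty$ and $nh_2\to\infty$.

The corresponding condition in [10] asks for $nh_1^{2p+1}/\log n\to\infty$.

**Theorem 3.2** ($d=1$). *Under* (F) *and* (P), *almost surely*
$$
\|\hat f_1^{(p)}-f^{(p)}\|\to0\qquad\text{and}\qquad\|\hat f_2^{1/2}-f^{1/2}\|\to0.
$$

Substitute $c_1\hat f_1^{(p)}/p!$ and $c_2\hat f_2^{1/2}$ for $b_0$ and $\sigma_0$ in (2.1), and let $\hat u^*$ be the resulting minimizer. (Take $\hat u^*=1$ if the first function is null.) The Hall–Wand window is $\hat h^*=h(\hat u^*)$.

**Theorem 3.3** ($d=1$). *Under* (K), (F) *and* (P),
$$
J(\hat h^*)\big/\inf_{h>0}J(h)\to1\quad\text{almost surely.}
$$
*If $K$ is also Hölder continuous, then $\hat J(\hat h^*)/\inf_{h>0}\hat J(h)\to1$ almost surely.*

## 4. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, $h$, $x$ or the sample, and may change from line to line. Let $K$ vanish outside the ball of radius $R$ about the origin.

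Apart from basic analysis and the strong law of large numbers, we quote two results.

*Lindeberg's theorem, bounded case* [1, Sect. 27]. Sums of independent centred variables converge in law to $\sigma Z$ if the variances of the sums tend to $\sigma^2\ge0$ and the summands have a common bound tending to zero.

*McDiarmid's inequality* [12]. If a function $T$ of $n$ independent variables changes by at most $\beta$ when any one variable is altered, then
$$
P(|T-ET|>t)\le2\exp\{-2t^2/(n\beta^2)\}.\tag{4.1}
$$

Put $W(x)=(nh^d)^{1/2}\{\hat f(x|h)-E\hat f(x|h)\}$. This is a sum of $n$ independent centred variables, each bounded by $C(nh^d)^{-1/2}$. For bounded $f$ its variance satisfies
$$
v=EW^2=(K^2)_h*f-h^d(K_h*f)^2\le (K^2)_h*f\le C.\tag{4.2}
$$

*Proof of Lemma 2.1.* The function $\Psi$ is a seminorm on $\mathbb R^2$, and by symmetry of $Z$ it is even in each argument. It is therefore nondecreasing in each argument on $[0,\infty)^2$, where
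$$
\Psi(a,s)\ge\max\{\Psi(a,0),\Psi(0,s)\}\ge c(a+s).\tag{4.3}
$$
So $\lambda$ is positive and continuous, tends to infinity at $0$ and at $\infty$, and attains its minimum.

If $u\ne u'$, the strict inequality between geometric and arithmetic means gives a $\theta<1$ such that
$$
\lambda(\sqrt{uu'})\le\theta\,\Psi\Big(\frac{u^{2p}+u'^{2p}}2,\frac{u^{-1}+u'^{-1}}2\Big)\le\theta\,\frac{\lambda(u)+\lambda(u')}2 .
$$
Hence $u$ and $u'$ cannot both be minimizers.

Finally, let $\lambda_n$ be built from $b_n\to b_0$ and $\sigma_n\to\sigma_0$. For large $n$ it has a unique minimizer $u_n$. Since
$$
|\lambda_n(u)-\lambda(u)|\le u^{2p}\|b_n-b_0\|+u^{-1}\|\sigma_n-\sigma_0\|,
$$
(4.3) shows that $\lambda_n/\lambda\to1$ uniformly on $(0,\infty)$. Thus $\lambda(u_n)\to\lambda(u^*)$, which forces $u_n\to u^*$. ∎

Each of the next two lemmas will be used twice.

**Lemma 4.1** ($d\ge1$). *If $K$ is a kernel and $f$ is bounded, there is an integer $q\ge1$ such that, for all $n\ge1$ and $h>0$,*
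$$
J(h)\ge c\,\{\min(h,1)^q+(1+nh^d)^{-1/2}\}.
$$

*Proof.* For $t\in\mathbb R$ let $\kappa(t)=\int e^{itx_1}K(x)\,dx$ and $\chi(t)=\int e^{itx_1}f(x)\,dx$. The function $1-\kappa$ is entire, and by the Riemann–Lebesgue lemma it is not identically zero. Its zero at the origin therefore has a finite order $q$. Choose $t_0>0$ so that $|1-\kappa(t)|\ge ct^q$ and $|\chi(t)|\ge\frac12$ on $[0,t_0]$. Taking $t=t_0/\max(h,1)$ and using Jensen's inequality,
$$
J(h)\ge\|K_h*f-f\|\ge|1-\kappa(ht)|\,|\chi(t)|\ge c\min(h,1)^q.\tag{4.4}
$$
This proves the lemma for $h\ge h_0$, for any fixed $h_0>0$.

It remains to obtain the second term for small $h$. Expanding the fourth power and using $v\le C$,
$$
EW^4\le3v^2+Cv/(nh^d)\le Cv\{1+(nh^d)^{-1}\}.
$$
Hölder's inequality gives $v^3\le(E|W|)^2EW^4$, so
$$
(nh^d)^{-1/2}E|W|\ge cv\,(1+nh^d)^{-1/2}.
$$
Integrate over $x$. The left side becomes $E\|\hat f-E\hat f\|$, which is at most $2J(h)$ by the first inequality in (4.4). On the right, (4.2) gives $\int v\ge\int K^2-h^d\|K\|^2\sup f\ge c$ for small $h$. ∎

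For $d=1$ let $w(x)=(1+|x|)^\alpha$, with $\alpha$ as in (F). Then $1/w$ and $wf$ are integrable. Since $w(y+z)\le w(y)w(z)$, every bounded, compactly supported $G$ satisfies
$$
\int w(x)|G_h(x-y)|\,dx\le Cw(y),\quad\text{and hence}\quad\int w\,(|G_h|*f)\le C,\qquad h\le1.\tag{4.5}
$$

**Lemma 4.2.** *Let $g_n\ge0$ tend to zero pointwise or in $L_2$. If $\limsup\int wg_n^2<\infty$, then $\int g_n\to0$.*

*Proof.* For $M>0$ we have $g_n\le\min(g_n,M/w)+wg_n^2/M$. The integral of the first term tends to zero by dominated convergence (in the $L_2$ case, pass to almost everywhere convergent subsequences). Now let $M\to\infty$. ∎

*Proof of Theorem 2.1.* Write $\hat f-f=ab+sW$, where $a=h^p$, $s=(nh)^{-1/2}$ and $b=h^{-p}(K_h*f-f)$. By Taylor's formula and (K),
$$
b(x)=\frac{(-1)^p}{(p-1)!}\int\!\!\int_0^1z^pK(z)(1-t)^{p-1}f^{(p)}(x-thz)\,dt\,dz .
$$
At $h=0$ the right side is $b_0(x)$. Continuity of translation in $L_1$ therefore gives
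$$
\|b-b_0\|\to0.\tag{4.6}
$$

Let
$$
D(x)=\int\big|P\{W(x)\le t\}-P\{\sigma_0(x)Z\le t\}\big|\,dt .
$$
Integration by parts shows that $|E\varphi\{W(x)\}-E\varphi\{\sigma_0(x)Z\}|\le sD(x)$ for every $\varphi$ with Lipschitz constant $s$. Taking $\varphi(y)=|ab_0(x)+sy|$, we obtain
$$
|J(h)-\Psi(a,s)|\le a\|b-b_0\|+s\int D.\tag{4.7}
$$

Fix $x$. Since $f$ is continuous, $v(x)\to\sigma_0(x)^2$, so $W(x)$ converges in law to $\sigma_0(x)Z$ by Lindeberg's theorem. By Chebyshev's inequality, the integrand defining $D(x)$ is at most $\min(1,C/t^2)$. Hence $D(x)\to0$. Also $D\le E|W|+\sigma_0E|Z|\le v^{1/2}+\sigma_0$, so $\int wD^2\le C$ by (4.2) and (4.5). Lemma 4.2 gives $\int D\to0$. The right side of (4.7) is thus $o(a+s)$, and (2.2) follows from (4.3).

For $h=h(u)$ the right side of (2.2) equals $\delta\lambda(u)$. Applying (2.2) to arbitrary sequences $u_n$ in a compact subset of $(0,\infty)$ gives the uniform convergence.

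For (2.3), note that $0<\inf J\le J\{h(u^*)\}\to0$, and choose $u_n$ with $J\{h(u_n)\}\sim\inf J$. Lemma 4.1 forces $h(u_n)\to0$ and $nh(u_n)\to\infty$. So (2.2) applies, and
$$
\inf J\sim\delta\lambda(u_n)\ge\delta\lambda(u^*)\sim J\{h(u^*)\}\ge\inf J.\qquad∎
$$

*Proof of Theorem 3.1.* Let $\gamma\in(0,1]$ be a Hölder exponent of $K$, and put $I=[n^{-4},n^4]$.

(i) *Windows in $I$.* Apply Lemma 4.1, using its first term when $h\ge n^{-1/(2q+d)}$ and its second otherwise. This gives
$$
\inf_{h>0}J(h)\ge cn^{-q/(2q+d)},\qquad\text{where }q/(2q+d)<\tfrac12.\tag{4.8}
$$
Hölder continuity and compact support give, for $|\log(h'/h)|\le1$,
$$
|\hat J(h)-\hat J(h')|\le\|K-K_{h'/h}\|\le C|\log(h'/h)|^\gamma .
$$
So there is a nonrandom grid of $O(n^{1/\gamma}\log n)$ windows such that moving any $h\in I$ to a suitable grid point changes $\hat J$ and $J$ by at most $C/n$.

At each grid point, (4.1) with $\beta=2\|K\|/n$ yields
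$$
P\{|\hat J(h)-J(h)|>n^{-1/2}\log n\}\le2\exp\{-c(\log n)^2\}.
$$
These bounds are summable over the grid and over $n$. By the Borel–Cantelli lemma, $\sup_I|\hat J-J|=O(n^{-1/2}\log n)$ almost surely. In view of (4.8), $\hat J/J\to1$ uniformly on $I$.

(ii) *Windows outside $I$.* We always have $\hat J\le M=1+\|K\|$. It suffices to show that $T_n=\inf_{h\notin I}\hat J(h)\to M$ almost surely. For then $ET_n\to M$ by bounded convergence, and outside $I$ both $\hat J$ and $J$ lie between $\min(T_n,ET_n)$ and $M$. We use the inequality
$$
\|g-f\|\ge\|g\|+1-2\int\min(|g|,f).\tag{4.9}
$$

Since $f$ is bounded, the probability that two of $X_1,\dots,X_n$ lie within $2Rn^{-4}$ of each other is $O(n^{-2})$. So almost surely, for large $n$ and all $h<n^{-4}$, the summands of $\hat f$ have disjoint supports, of total measure at most $Cn^{-3}$. Then $\|\hat f\|=\|K\|$, and (4.9) gives $\hat J(h)\ge M-Cn^{-3}$.

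For $h>n^4$, apply (4.9) to $g=K_h$, and use $\|K(\cdot-y)-K\|\le C\min(1,|y|)^\gamma$ to bound $\|\hat f-K_h\|$. This gives
$$
\hat J(h)\ge M-2\int\min(Cn^{-4},f)-\frac Cn\sum_{j=1}^n\min(1,|X_j|/n^4)^\gamma .
$$
The integral tends to zero. By the strong law, the upper limit of the average is almost surely at most $E\min(1,|X_1|/k)^\gamma$ for every integer $k\ge1$, and so is zero. ∎

*Proof of Theorem 3.2.* Let $(G,h,m)$ be either $(K_1,h_1,p)$ or $(K_2,h_2,0)$, and put
$$
g=(nh^m)^{-1}\sum_{j=1}^n(G^{(m)})_h(\cdot-X_j),\qquad T=\|g-f^{(m)}\|.
$$
Thus $g$ is $\hat f_1^{(p)}$ or $\hat f_2$. Integration by parts gives $Eg=G_h*f^{(m)}$, which tends to $f^{(m)}$ in $L_1$. By the Cauchy–Schwarz inequality and (4.5), applied to $(G^{(m)})^2$,
$$
E\|g-Eg\|\le\Big(\int w^{-1}\Big)^{1/2}\Big(\int w\operatorname{var}g\Big)^{1/2}\le C(nh^{2m+1})^{-1/2}\to0.
$$
Hence $ET\to0$.

Altering one observation changes $T$ by at most $C/(nh^m)$, so (4.1) gives
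$$
P(|T-ET|>t)\le2\exp(-ct^2nh^{2m}).
$$
Once $nh^{2m+1}\ge1$ we have $nh^{2m}\ge n^{1/(2m+1)}$. The bound is therefore summable for each $t>0$, and $T\to0$ almost surely.

It remains to take square roots. The function $g_n=|\hat f_2^{1/2}-f^{1/2}|$ satisfies $g_n^2\le|\hat f_2-f|$, so it tends to zero in $L_2$ almost surely. By (4.5),
$$
\int wg_n^2\le\int w(\hat f_2+f)\le Cn^{-1}\sum_{j=1}^nw(X_j)+C,
$$
which is almost surely bounded by the strong law. Lemma 4.2, applied to each sample path, completes the proof. ∎

*Proof of Theorem 3.3.* By Theorem 3.2 and Lemma 2.1, $\hat u^*\to u^*$ almost surely. Theorem 2.1 then gives
$$
J(\hat h^*)\sim\delta\lambda(u^*)\sim\inf J
$$
almost surely. If $K$ is Hölder continuous, Theorem 3.1 allows $J$ to be replaced by $\hat J$ at both ends. ∎
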